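# When Random Projection Tests for Two-Sample Means Keep Their Level under Normal Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection tests refer a pooled two-sample Hotelling statistic to an $F$ distribution that is exact for normal data. We study when this calibration controls the Type I error, with no approximation error, for all normal scale mixtures with exchangeable scales. No moment or eigenvalue condition is imposed. Let $k$ be the projection dimension and $n=n_1+n_2-2$. For equal sample sizes, the test is conservative at every level $\alpha\le0.083$ with $n-k\ge K\log(1/\alpha)$, where $K$ is an absolute constant that we do not evaluate. For sample size ratios bounded below $2+\sqrt3$, the same holds when both $k$ and $n-k$ exceed a large multiple of $\log(1/\alpha)$. Counterexamples show that the level threshold $0.0832\ldots$ (over all $k$), the order of the bound on $n-k$, and the ratio $2+\sqrt3$ are sharp. For arbitrary exchangeable data, Gaussian projections give the same bounds up to an error governed by the angles between observations. When that error is negligible, we also obtain a one-sided tail bound for the Cauchy combination.

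## 1 Introduction

Let $\mathbf x_1,\ldots,\mathbf x_{n_1}$ and $\mathbf y_1,\ldots,\mathbf y_{n_2}$ be samples in $\mathbb R^p$ with centers $\boldsymbol\mu_1$ and $\boldsymbol\mu_2$, and consider
$$H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad\text{versus}\quad H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2 .$$
Put $N=n_1+n_2$ and $n=N-2$. Hotelling's test is unavailable for $p>n$, because the pooled covariance matrix $\mathbf S$ has no inverse. Lopes et al. (2011) therefore draw a random $k\times p$ matrix $\mathbf P_b$ and compute
$$T_b^2=\frac{n_1n_2}{N}(\bar{\mathbf x}-\bar{\mathbf y})^\top\mathbf P_b^\top(\mathbf P_b\mathbf S\mathbf P_b^\top)^{-1}\mathbf P_b(\bar{\mathbf x}-\bar{\mathbf y}).$$
Its $p$-value is $p_b=\bar F\{T_b^2/(n+T_b^2)\}$, where $\bar F$ is the survival function of $\mathrm{Beta}(k/2,(n-k+1)/2)$. This is the usual $F$ calibration. Ouyang et al. (2026) merge $B$ projections by the Cauchy rule of Liu and Xie (2020),
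$$T_{\rm CRPT}=B^{-1}\sum_{b=1}^B\tan\{\pi(1/2-p_b)\}.$$

The theory in both papers is for normal data. Lopes et al. expected the calibration to be robust, because projection makes data look normal. Ouyang et al. found mostly conservative sizes for multivariate $t_3$ data and left heavy-tailed theory open. However, a Gaussian projection retains the lengths of the observations. It turns nearly orthogonal vectors into nearly independent normal vectors with unequal scales. The question is thus whether the pooled Hotelling test is conservative for normal scale mixtures.

For one sample in one dimension, this question was studied by Benjamini (1983) and settled by Bakirov and Székely (2006): the $t$-test is conservative at levels up to
$$\alpha_*=\mathbb P(\chi_1^2>3)=0.0832\ldots.$$
The univariate two-sample results of Bakirov (1998) and Ibragimov and Müller (2016) use only $\min(n_1,n_2)-1$ degrees of freedom. So does the multivariate bound of Qiu and Zhang (2017), in which the scale is constant within each sample. For $n_1=n_2$ and the recommended $k=n/2$, that calibration leaves one denominator degree of freedom. Under symmetry alone, Eaton and Efron (1970) and Pinelis (1994) compare the one-sample statistic with a $\chi^2$ law, and the resulting tail bounds lose a constant factor. The recent results of Li et al. (2026) and Liu et al. (2026) are approximations to the null law. Zhao (2026) treats elliptical data asymptotically, with a different projected statistic and under moment conditions. We know of no earlier exact level guarantee over all scale mixtures for the pooled test with its full $n$ degrees of freedom, even for $k=1$.

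The one-sample theorem holds conditionally on the scales. The corresponding statement for the pooled test is false, since all the large scales may fall in one sample. Any proof must weigh such allocations against the typical ones.

This paper makes three contributions.

1. We show that ordering the Chernoff exponents of two sums of Bernoulli variables orders two exact Hotelling-type probabilities, for all $1\le k<n$.
2. We prove $\mathbb P(p_b\le\alpha)\le\alpha$ for all exchangeable scale mixtures, under the restrictions on level, dimension and balance stated in the abstract, and we give the matching counterexamples.
3. Under the same restrictions, we transfer the result to exchangeable, nearly orthogonal data and to the upper tail of $T_{\rm CRPT}$.

Section 2 treats scale mixtures, Section 3 treats general distributions, and Section 4 concludes. The proofs are in the Appendix.

## 2 The Projected Test under Scale Mixtures

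Throughout, $1\le k<n$, $k\le p$, $\kappa=k/n$ and $r=\max(n_1/n_2,n_2/n_1)$.

### 2.1 A comparison inequality

Let $\mathbf g,\mathbf z_1,\ldots,\mathbf z_n$ be independent $N(\mathbf 0,\mathbf I_k)$ vectors. For $\mathbf a\in(0,\infty)^n$ define
$$S=\mathbf g^\top\Big(\sum_ja_j\mathbf z_j\mathbf z_j^\top\Big)^{-1}\mathbf g,\qquad \Psi(\mathbf a)=\mathbb P(S\ge1).$$
Given the scales, the rejection probability of the test has this form. If every $a_j$ equals $x/(1-x)$, then $\Psi(\mathbf a)=\bar F(x)$. The function
$$J(x)=k\log\frac\kappa x+(n-k)\log\frac{1-\kappa}{1-x}$$
increases from $0$ to $\infty$ on $(\kappa,1)$. Define $G$ by $G\{J(x)\}=\bar F(x)$ on this interval, and set $G(I)=1$ for $I\le0$.

**Theorem 2.1.** *For all $\mathbf a\in(0,\infty)^n$ and $y\in(0,1)$,*
$$\Psi(\mathbf a)\le G\{I(\mathbf a,y)\},\qquad I(\mathbf a,y)=k\log y+\sum_{j=1}^n\log\frac{1+a_j}{1+ya_j}.$$

Here $e^{-I(\mathbf a,y)}$ is the Chernoff bound on the probability of at most $k$ successes in independent trials with odds $a_j$. Equality holds when all $a_j=x/(1-x)$ with $x>\kappa$ and $y$ is optimal. The inequality therefore loses nothing at the normal model.

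### 2.2 Level of the test

Write $\mathbf x_{n_1+j}=\mathbf y_j$.

**Condition 1.** For $i\le N$, $\mathbf x_i=\boldsymbol\mu+\sigma_i\boldsymbol\varepsilon_i$. The $\boldsymbol\varepsilon_i$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors with $\boldsymbol\Sigma$ positive definite. The scales $\sigma_i>0$ are exchangeable and independent of them.

This includes i.i.d. samples from multivariate $t$, Cauchy, elliptical stable and scale-contaminated normal laws.

**Theorem 2.2.** *Suppose Condition 1 holds, and $\mathbf P_b$ has rank $k$ and is independent of the data.*

*(a) For each $\alpha_0<\alpha_*$ there is $K=K(\alpha_0)$ such that $\mathbb P(p_b\le\alpha)\le\alpha$ whenever*
$$n_1=n_2,\qquad \alpha\le\alpha_0,\qquad n-k\ge K\log(1/\alpha).$$

*(b) For each $\alpha_0<1/2$ and $r_0<2+\sqrt3$ there is $K=K(\alpha_0,r_0)$ such that $\mathbb P(p_b\le\alpha)\le\alpha$ whenever*
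$$r\le r_0,\qquad\alpha\le\alpha_0,\qquad\min(k,n-k)\ge K\log(1/\alpha).$$

The constant does not depend on $p$, $\boldsymbol\Sigma$ or the law of the scales. Taking $\mathbf P_b=\mathbf I_p$ gives the classical pooled Hotelling test, and $k=p=1$ gives the pooled $t$-test. For $k=\lfloor n/2\rfloor$, the theorem covers levels down to $e^{-cn}$. The Bonferroni rule $B\min_bp_b\le\alpha$ then keeps its level even with exponentially many projections.

### 2.3 Sharpness

**Proposition 2.3.** *In each of the following cases, some law satisfying Condition 1 has $\mathbb P(p_b\le\alpha)>\alpha$.*

*(i) $n_1=n_2$ is large, $k=1$, and $\alpha\in(\alpha_*,1)$ is fixed.*

*(ii) $n_1=n_2$ and $\log(1/\alpha)\ge C(n-k)$, for an absolute constant $C$.*

*(iii) $\alpha<1/2$ and $r>2+\sqrt3$ are fixed, and $\min(k,n-k)$ is large.*

At $r=2+\sqrt3$ the group label has normal kurtosis. The role of this kurtosis in moment approximations goes back to Box and Watson (1962).

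## 3 General Distributions and the Cauchy Combination

**Condition 2.** The observations $\mathbf x_1,\ldots,\mathbf x_N$ are exchangeable and almost surely differ from a fixed point $\boldsymbol\mu$. The matrices $\mathbf P_1,\ldots,\mathbf P_B$ have independent standard normal entries and are independent of the data.

Let $\vartheta^2$ be the mean squared cosine of the angle between $\mathbf x_1-\boldsymbol\mu$ and $\mathbf x_2-\boldsymbol\mu$. For example, $\vartheta=p^{-1/2}$ if all centered coordinates are i.i.d., continuous and symmetric, however heavy their tails. Set $p_b=1$ if $\mathbf P_b\mathbf S\mathbf P_b^\top$ is singular.

**Theorem 3.1.** *Suppose Condition 2 holds and $(n_1,n_2,k,\alpha)$ satisfies (a) or (b) of Theorem 2.2. Then*
$$\mathbb P(p_b\le\alpha)\le\alpha+2N\sqrt k\,\vartheta .$$

For such designs, the test is valid at fixed sample size in the limit $\vartheta\to0$, without symmetry or moment assumptions.

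**Theorem 3.2.** *Suppose Condition 2 holds, $B$ is fixed, $u\to\infty$ and $uN\sqrt k\,\vartheta\to0$. Assume either that $n_1=n_2$ and $\log u=o(n-k)$, or that $r\le r_0<2+\sqrt3$ and $\log u=o\{\min(k,n-k)\}$. Then, for a standard Cauchy variable $W_C$,*
$$\limsup\frac{\mathbb P(T_{\rm CRPT}>u)}{\mathbb P(W_C>u)}\le1 .$$

Ouyang et al. (2026) let $u\to\infty$ with $n$ fixed. Proposition 2.3(ii) shows that without normality even the marginal $p$-values can be invalid in that limit.

## 4 Conclusion

Within the ranges of Theorem 2.2, the normal-theory calibration of the projected test needs no correction for any exchangeable scale mixture. Our argument proceeds along sequences and gives no numerical value for $K$, so it does not certify a particular small sample size. We also do not treat unbalanced designs with bounded $k$, or samples that have different distributions under $H_0$.

# Appendix

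## A Notations

The positive constants $c,C$ may change from line to line and depend at most on $\alpha_0,r_0$.

For Theorem 2.2, condition on $\mathbf P_b$. By affine invariance we may take $p=k$, $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf I_k$. By exchangeability we may fix the scales and allocate them to the two samples uniformly at random. Equal scales give size $\alpha$, so assume they are not all equal. Let $\Psi$ denote the rejection probability given the allocation.

Let $\mathbf e$ be the unit contrast, with entries $\sqrt{n_2/(Nn_1)}$ on the first sample and $-\sqrt{n_1/(Nn_2)}$ on the second. Then $e_i^2=1/N+\beta e_i/\sqrt N$, where $\beta=(n_2-n_1)/\sqrt{n_1n_2}$. Note that $\beta^2<2$ exactly when $r<2+\sqrt3$. For $t>0$ put
$$q_i=\frac{t\sigma_i^2}{1+t\sigma_i^2},\qquad \bar q=\frac1N\sum q_i,\qquad W=\frac1N\sum(q_i-\bar q)^2,$$
$$s=N^{-1/2}\sum e_iq_i,\qquad \zeta=\frac{s}{1-\bar q},\qquad \xi=\bar q+\beta s+\frac{s^2}{1-\bar q}.$$
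Then $s^2\le W$ and $|\zeta|\le\sqrt r$. The functions $\bar q(t)$ and $W(t)$ do not depend on the allocation. Both $\bar q$ and $\xi$ increase strictly from $0$ to $1$; for $\xi$, see Lemma B.4.

Let $\bar F(x)=\alpha$. Write $W_0,s_0$ for the values at the nonrandom $t$ with $\bar q(t)=x$. Unless stated otherwise, $q_i,\bar q,W,s,\zeta$ are evaluated at the random root $t_*$ of $\xi(t_*)=x$, and $\delta=x-\bar q$. If $\bar q(t_d)=x-d$, monotonicity gives
$$\{\delta\ge d\}=\{\xi(t_d)\ge x\},\qquad\{\delta\le d\}=\{\xi(t_d)\le x\}.\tag{A.1}$$
Finally, put
$$L=\log(1/\alpha),\quad I_0=J(x),\quad\Delta=x-\kappa,\quad V=x(1-x),$$
$$\tau=\Delta/V,\qquad\gamma=\Delta/(1-x),\qquad\Gamma=N\tau^2W_0,$$
and note that $0<W_0\le V$.

## B Technical details

### B.1 Proof of Theorem 2.1

#### B.1.1 Proof of the theorem

We move two coordinates at a time, as do Hoeffding (1956) and Bakirov and Székely (2006). We may assume $I:=I(\mathbf a,y)>0$. Consider the set of $\mathbf a'\in[\min a_j,\max a_j]^n$ with $\max_{0<y'\le1}I(\mathbf a',y')\ge I$. It is compact, so $\Psi$ has a maximizer on it. Rename this maximizer $\mathbf a$, and let $y$ maximize $I(\mathbf a,\cdot)$ on $(0,1]$. Since $I(\mathbf a,1)=0$, we have $y<1$, and stationarity gives
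$$\sum_j\pi_j=k,\qquad \pi_j=\frac{ya_j}{1+ya_j}.\tag{B.1}$$

Suppose the coordinates are unequal, with $a_1$ largest and $a_2$ smallest. Decrease $a_1$ and increase $a_2$ at the speeds $(1+a_j)(1+ya_j)$. This preserves $I(\mathbf a,y)$ and, by Lemma B.3, strictly increases $\Psi$, which is a contradiction.

Hence all $a_j$ equal some $x'/(1-x')$. By (B.1), $x'>\kappa$ and $J(x')=I(\mathbf a,y)\ge I$. The maximum is therefore $\bar F(x')\le G(I)$. ∎

#### B.1.2 Technical lemmas for Theorem 2.1

Let $\mathsf e_{k-1}$ be the elementary symmetric polynomial of degree $k-1$, applied to the eigenvalues in the case of a matrix. For $\mathbf z\in\mathbb R^n$ put
$$Q_1=\sum a_iz_i^2,\quad Q_2=\sum a_i(1+a_i)z_i^2,\quad Q_3=\sum a_i(1+a_i)\mathsf e_{k-1}(\mathbf a_{-i})z_i^2 .$$
The next formula is a conic analogue of the formula of Gusakova et al. (2022) for intrinsic volumes of ellipsoids.

**Lemma B.1.** *For a constant $C_{n,k}>0$,*
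$$-\frac{\partial\Psi}{\partial a_j}=C_{n,k}\int_{\mathbb R^n}z_j^2\,Q_3Q_1^{-1/2}Q_2^{-(k+1)/2}e^{-\sum(1+a_i)z_i^2/2}\,d\mathbf z .$$
*The logarithmic derivative of the density of $\log S$, at the point $\log\lambda$, differs by at most $1/2$ from $\frac12\{k-\sum_j\lambda a_j/(1+\lambda a_j)\}$.*

*Proof.* Let $\mathbf Z$ have rows $\mathbf z_j^\top$, and put $\mathbf A=\mathrm{diag}(\mathbf a)$, $\mathbf M=\mathbf Z^\top\mathbf A\mathbf Z$ and $\mathbf b=\mathbf M^{-1}\mathbf g$. Then $\partial S/\partial a_j=-(\mathbf Z\mathbf b)_j^2$. Given $\mathbf Z$, the density of $\mathbf b$ is $(2\pi)^{-k/2}\det(\mathbf M)e^{-\|\mathbf M\mathbf b\|^2/2}$.

Use polar coordinates with $\rho=\|\mathbf b\|$, rotate $\mathbf b$ to the first axis, and write $\mathbf Z=(\mathbf z,\mathbf U)$. With $\tilde{\mathbf A}=\mathbf A-\mathbf A\mathbf z\mathbf z^\top\mathbf A/Q_1$,
$$S=\rho^2Q_1,\quad\|\mathbf M\mathbf b\|^2=\rho^2(Q_1^2+\|\mathbf U^\top\mathbf A\mathbf z\|^2),\quad\det\mathbf M=Q_1\det(\mathbf U^\top\tilde{\mathbf A}\mathbf U).$$
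The exponential factor gives the columns of $\mathbf U$ the precision matrix $\boldsymbol\Omega=\mathbf I+\rho^2\mathbf A\mathbf z\mathbf z^\top\mathbf A$. By the Cauchy–Binet formula, integrating out $\mathbf U$ yields $(k-1)!\det(\boldsymbol\Omega)^{-(k-1)/2}\mathsf e_{k-1}(\boldsymbol\Omega^{-1}\tilde{\mathbf A})$. Thus the measure $\mathbb E[(\mathbf Z\mathbf b)_j^2;S\in d\lambda]$ has a density $m_j(\lambda,\mathbf a)$ equal to a constant times
$$\lambda^{k/2}\,\mathbb E\big[z_j^2Q_1^{-k/2}e^{-\lambda Q_1/2}\det(\boldsymbol\Omega)^{-(k-1)/2}\mathsf e_{k-1}(\boldsymbol\Omega^{-1}\tilde{\mathbf A})\big],\qquad\rho^2=\lambda/Q_1 .$$
The integrand is $O(\|\mathbf z\|^{2-k})$, locally uniformly in $(\lambda,\mathbf a)$, so $m_j$ is jointly continuous. Differentiating $\mathbb E\int_0^S\chi$ in $a_j$, for test functions $\chi$, shows that $-\partial_{a_j}\mathbb P(S\ge\lambda)=m_j(\lambda,\mathbf a)$.

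At $\lambda=1$ we have $\det\boldsymbol\Omega=Q_2/Q_1$ and
$$\det(\boldsymbol\Omega+t\tilde{\mathbf A})=\frac{\prod_i(1+ta_i)}{Q_1}\sum_i\frac{a_i(1+a_i)z_i^2}{1+ta_i}.$$
The coefficient of $t^{k-1}$ gives $\mathsf e_{k-1}(\boldsymbol\Omega^{-1}\tilde{\mathbf A})=Q_3/Q_2$, which proves the formula.

The density of $\log S$ at $\log\lambda$ is $-\sum_j\lambda a_j(\partial_j\Psi)(\lambda\mathbf a)$. After the substitution $w_i=(1+\lambda a_i)^{1/2}z_i$, it becomes
$$\lambda^{k/2}\prod_i(1+\lambda a_i)^{-1/2}\int\Big(\sum_i\frac{a_iw_i^2}{1+\lambda a_i}\Big)^{1/2}\nu(d\mathbf w),$$
where the positive measure $\nu$ does not depend on $\lambda$. The derivative of the logarithm of the integral with respect to $\log\lambda$ lies in $[-1/2,0]$. ∎

**Lemma B.2.** *Take independent trials with success probabilities $\pi_i\in(0,1)$ that sum to $k$. Let $f_i$ be the probability of exactly $k-1$ successes when trial $i$ is omitted. If $\pi_i\ge\pi_j$, then*
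$$f_i\ge\{1-\pi_j(\pi_i-\pi_j)\}f_j\ge(1-\pi_i^2/4)f_j .$$

*Proof.* For $i\ne j$, omit both trials, and let $P_0,P_1$ be the probabilities of $k-2$ and $k-1$ successes. Then $f_j-f_i=(\pi_i-\pi_j)(P_0-P_1)$ and $f_j\ge\pi_iP_0$. The remaining count has mean $k-2+\epsilon$, where $\epsilon=2-\pi_i-\pi_j>0$.

We claim that $P_1\ge\min(1,\epsilon)P_0$. By Hoeffding (1956, Corollary 2.1), the expectation of a function of the count, at fixed mean, is minimized by a shifted binomial law. For such a law, either $P_0=0$, or there are $m\ge0$ and $\phi\in(0,1)$ with
$$\frac{P_1}{P_0}=\frac{m+\epsilon-m\phi}{(m+1)(1-\phi)}\ge\frac{m+\epsilon}{m+1}\ge\min(1,\epsilon).$$
This proves the claim. Hence $P_0-P_1\le(\pi_i+\pi_j-1)_+P_0\le\pi_i\pi_jP_0\le\pi_jf_j$. ∎

**Lemma B.3.** *Suppose $y<1$, (B.1) holds, and $a_1=\max a_j>a_2=\min a_j$. Then $D_j=-(1+a_j)(1+ya_j)\,\partial\Psi/\partial a_j$ satisfies $D_1>D_2$.*

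*Proof.* Put $u_i=\pi_i(1-\pi_i)$ and $h_i=(1+ya_i)/(1+a_i)$, so that $h_i$ is decreasing in $\pi_i$. For $\mathbf w\ne\mathbf 0$ define
$$U=\sum u_iw_i^2,\quad M=\sum\pi_iw_i^2,\quad\omega_i=u_iw_i^2/U,\quad\langle f\rangle=\sum\omega_if_i,$$
and define other averages $\langle\cdot\rangle$ in the same way. Substitute $w_i^2=(1+a_i)(1+ya_i)z_i^2$ in Lemma B.1. Since $\mathsf e_{k-1}(\mathbf a_{-i})$ is proportional to $(1-\pi_i)f_i$, we obtain $D_j\propto\int w_j^2H\,d\mathbf w$, where
$$H=U\langle f\rangle\,(U\langle h\rangle)^{-1/2}M^{-(k+1)/2}e^{-\sum(1-\pi_i)w_i^2/2}.$$

Let $H_1=w_1^2w_2^2H/U$. We apply the divergence theorem to two vector fields. Both decay rapidly at infinity and are $O(\|\mathbf w\|^{3-k})$ at the origin, so there are no boundary terms. The field $w_1w_2H\cdot(w_2,-w_1,0,\ldots,0)$ gives
$$\int(w_1^2-w_2^2)H=\int H_1\Big[(\pi_1-\pi_2)U\Big(1-\frac{k+1}M\Big)+\frac{2(u_1f_1-u_2f_2)}{\langle f\rangle}-\frac{u_1h_1-u_2h_2}{\langle h\rangle}\Big].$$
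The field $H_1\cdot(\pi_iw_i)_{i\le n}$, together with (B.1), gives
$$\int H_1U\Big(1-\frac{k+1}M\Big)=\int H_1\Big[2\pi_1+2\pi_2-1+\frac{2\langle\pi f\rangle}{\langle f\rangle}-\frac{\langle\pi h\rangle}{\langle h\rangle}-2\langle\pi\rangle\Big].$$
We have $h_1\le\langle h\rangle\le h_2$, $\langle\pi h\rangle\le\langle\pi\rangle\langle h\rangle$ and $u_1-u_2=(\pi_1-\pi_2)(1-\pi_1-\pi_2)$. Therefore $\int(w_1^2-w_2^2)H\ge(\pi_1-\pi_2)\int H_1\Lambda/\langle f\rangle$, where $d_i=\pi_1-\pi_i$ and
$$\Lambda=\sum_{i,j}\omega_i\omega_j\Big[f_i(\pi_2+3d_j-2d_i)-\frac{2u_1(f_i-f_1)+2u_2(f_2-f_i)}{\pi_1-\pi_2}\Big].$$

It remains to show that $\Lambda>0$. Put $t_i=d_i/(\pi_1-\pi_2)\in[0,1]$. By Lemma B.2,
$$\frac{2u_1(f_i-f_1)}{\pi_1-\pi_2}\le2u_1\pi_1t_if_i\le\Big(2u_1d_i+\frac{\pi_2t_i}2\Big)f_i,\qquad\frac{2u_2(f_2-f_i)}{\pi_1-\pi_2}\le\frac23\pi_2(1-t_i)f_i .$$
Hence
$$\Lambda\ge\frac{\pi_2\langle f\rangle}3+\sum_{i,j}\omega_i\omega_jf_i\{3d_j-(2+2u_1)d_i\}.$$
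If $d_i\le d_j$, the expression in braces is nonnegative and $f_i\ge(1-\pi_1^2/4)f_j$. The terms $(i,j)$ and $(j,i)$ then sum to at least
$$\omega_i\omega_jf_j\{(1-2u_1)(d_i+d_j)-3\pi_1^2d_j/4\}.$$
This is nonnegative, because $1-2u_1-3\pi_1^2/4=(1-\pi_1)^2+\pi_1^2/4$. ∎

### B.2 Proof of Theorem 2.2

#### B.2.1 Proof of the theorem

Call a sequence of designs, levels and scales *admissible* if it meets the restrictions on $r$ and $\alpha$ in (a) with $L=o(n-k)$, or those in (b) with $L=o\{\min(k,n-k)\}$. We prove that along every admissible sequence
$$\mathbb E\Psi\le\alpha\ \text{ eventually},\qquad\text{and}\qquad\mathbb E\Psi^2=o(\alpha)\ \text{ if }\alpha\to0.\tag{B.2}$$
The first statement implies the theorem, since counterexamples for $K=1,2,\ldots$ would form an admissible sequence. We may pass to subsequences freely. The quantities $\theta,\psi,\tau_u,x^+,\mathcal G$ and $Z_u$ are defined in Lemma B.4.

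**Part (a).** Take $u=x$ in Lemma B.4, so that $\Psi\le G(I_0+Z_x)$. Put
$$A=N\tau(1-x)\le N,\qquad R=Nx\theta\ge n\Delta,\qquad U=N(1-x)^2\zeta^2/W_0 .$$
Then $A\zeta^2=\Gamma U/A$. By Lemma B.6, $\gamma\to0$, $\liminf R>2$ and $c\le I_0\le\gamma A$. Also $\Gamma\le\gamma A$, and $\sqrt\gamma A\to\infty$.

Since $\beta=0$, we have $1-\xi=(1-\bar q)(1-\zeta^2)$ for every $t$. In particular $\delta=(1-x)\zeta^2/(1-\zeta^2)\ge0$. By (A.1), the event $\{\zeta^2\ge b\}$ is either empty or equal to $\{\zeta(t_d)^2\ge b\}$, where $d=(1-x)b/(1-b)$. Lemma B.5 therefore gives
$$\mathbb P(U\ge m)\le2e^{-cm},\qquad m>0.\tag{B.3}$$

We next bound the terms of $Z_x$. Let $\ell(b)=-\log(1-b)$. The power series of $\psi(q)/q$ shows that it is convex, with derivative at least $\theta\psi'(q)/2$. Jensen's inequality with weights proportional to $q_i$ gives
$$\mathcal G\ge\frac{N\bar q\theta}2\{\psi(\bar q+W/\bar q)-\psi(\bar q)\}.$$
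Thus, with $b_1=\psi'(\bar q)W/\bar q$ and $b_2=\tau(x^+-x)\le(1+|\zeta|)^2\tau W/x$,
$$Z_x\ge\frac{R\bar q}{2x}\,\ell(b_1)-\ell(b_2)-N\tau\delta.\tag{B.4}$$
Since $b_2\le1-\kappa/x$, we have $\ell'\le x/\kappa\le1+n\Delta\le2R$ on $[0,b_2]$. Moreover, $R\tau W_0/x=\Gamma/(1+\gamma)$.

*Typical allocations.* Suppose $U\le\sqrt\gamma A$. Then
$$\zeta^2\le\gamma^{3/2},\qquad\delta/x\le2\sqrt\gamma,\qquad N\tau\delta\le2\sqrt\gamma\,\Gamma .$$
Lemma B.5(i) gives $W\sim W_0$, and $\psi'(\bar q)=\tau/(1+\tau\delta)\sim\tau$. Hence $b_1\sim\tau W_0/x$ and $\ell(b_2)\le\ell(b_1)+o(\Gamma)$. Because $\liminf R>2$, (B.4) yields $Z_x\ge c\Gamma$. By Lemma B.6(ii),
$$(\Psi/\alpha)^2-1\le-c\min(1,\Gamma).$$

*Other allocations.* If $\zeta^2\le1/2$, then $W\le4W_0$, and (B.4) gives $-Z_x\le32\Gamma+2A\zeta^2$. If $\zeta^2>1/2$, then $L\le CI_0\le CA\zeta^2$. In both cases
$$(\Psi/\alpha)^2\le\exp\{C\Gamma(1+U/A)\}.$$
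When $U>\sqrt\gamma A$, the exponent is at most $2C\sqrt\gamma\,U$. It follows that
$$(\Psi/\alpha)^2-1\le C\min(1,\Gamma)(1+U)e^{C\sqrt\gamma\,U}.$$
By (B.3), these allocations have probability $o(1)$ and contribute at most $o\{\min(1,\Gamma)\}$ to the expectation. Hence $\mathbb E\Psi^2\le\alpha^2$ eventually, which proves (B.2).

**Part (b).** Fix $\beta_0>0$ with $\beta^2\le\beta_0^2<2$, and put $v=W_0/V$. By Lemma B.6,
$$\tau\to0,\qquad I_0\sim N\tau\Delta/2,\qquad N\Delta\to\infty,\qquad\Gamma\sim2vI_0 .$$
Suppose $|\delta|\le\Delta$ and $u=\kappa+a\Delta$, with $a>0$ bounded. Then $W\sim W_0$, $\tau_u\sim a\tau$, and $\psi''\sim\tau_u^2$ uniformly on $[0,1]$. Also $\tau(x^+-x)\le C\Gamma/(N\Delta)=o(\Gamma)$. Lemma B.4 gives, uniformly,
$$Z_u\ge\{a^2+o(1)\}\Gamma/2-\tau_u\{(N-1)\delta-n(x-u)\}-C\tau^2(x-u)^2.\tag{B.5}$$

*Case 1: $v\to0$.* Let $U=s_0\sqrt{N/W_0}$, which is sub-Gaussian by Lemma B.5, and let $E=\{|s_0|\le v^{1/4}\Delta\}$. Then
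$$\mathbb P(E^c)\le2e^{-cI_0/\sqrt v}=o(v\alpha).$$

Regard $s$ as a function of $\bar q$ on $|\bar q-x|\le\Delta$. Since $dq_i/d\log t=q_i(1-q_i)$,
$$\Big|\frac{ds}{d\bar q}\Big|\le\frac{|s|+\sqrt r\,W}{\bar q(1-\bar q)-W}\le C(|s|/V+v).$$
Gronwall's inequality gives $|s-s_0|\le C|\bar q-x|(|s_0|/V+v)$. On $E$, the function $\xi-x$ therefore changes sign on this interval, and its root satisfies
$$|\delta|\le C|s_0|,\qquad\delta=\beta s_0+O(s_0^2/V+v|s_0|).\tag{B.6}$$

Choose $\epsilon>0$ with $(1+\epsilon)\beta_0^2<2(1-\epsilon)$, and set
$$w=(N-1)\delta/n-(1-\epsilon)\tau W_0/2 .$$
On $E$ we have $w=o(\Delta)$ and $w^2\le CW_0$. With $u=x-w$, (B.5) gives $Z_u\ge\{\epsilon+o(1)\}\Gamma/2\ge0$. Hence $\Psi\le\bar F(x-w)$ on $E$.

The beta density $f=-\bar F'$ is log-concave here. Put $\lambda=-(\log f)'(x)\sim N\tau/2$; then $f(x)/\lambda\ge\alpha$. Within distance $\Delta$ of $x$ we have $0\le-(\log f)''\le C\lambda^2/I_0$. Integrating the resulting bounds on $f$ gives
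$$\bar F(x-w)-\alpha\le\frac{f(x)}\lambda\Big\{e^{\lambda w}-1+\frac C{I_0}\min(1,|\lambda w|^3)\Big\}.\tag{B.7}$$
By (B.6), on $E$,
$$\lambda w\le\frac{N-1}n\lambda\beta s_0-(1-\epsilon)\Gamma/4+o(v)(I_0+U^2).$$
Hölder's inequality with exponent $1+\epsilon$ and Lemma B.5(ii) give
$$\mathbb E[e^{\lambda w};E]\le\exp\Big[\Big\{\frac{(1+\epsilon)\beta^2}8-\frac{1-\epsilon}4+o(1)\Big\}\Gamma\Big]\le e^{-c\Gamma}.$$
Since $|\lambda w|\le C(\sqrt\Gamma|U|+\Gamma)$, the last term in the braces of (B.7) has expectation on $E$ at most $C\min(1,\Gamma^{3/2})/I_0=o\{\min(1,\Gamma)\}$. As $v\le C\min(1,\Gamma)$, we conclude that
$$\mathbb E\Psi-\alpha\le-c\,\alpha\min(1,\Gamma)+o(v\alpha)<0.$$
If $\alpha\to0$, then $\Psi\le e^{-I_0/3}=o(1)$ on $E$, so $\mathbb E\Psi^2=o(\alpha)$.

*Case 2: $v\to v_\infty>0$ and $I_0\to\infty$.* Put $Y=\delta/\Delta$ and $v_1=\beta_0^2v_\infty/2$, and choose $v_2\in(v_1,v_\infty)$. For $|Y|\le1$, (B.5) gives
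$$\{J(u)+Z_u\}/I_0\ge2a(1-Y)-a^2(1-v_2)-o(1).$$
Taking $a=(1-Y)/(1-v_2)$ when $Y<1$, we obtain
$$\Psi\le\exp\Big\{-\frac{I_0(1-Y)^2}{2(1-v_2)}+o(I_0)\Big\}.$$
For fixed $y>0$, (A.1) shows that $|Y|\ge y$ forces $|s|\ge\{y/\beta_0-o(1)\}\Delta$ at one of two nonrandom values of $t$. By Lemma B.5,
$$\mathbb P(|Y|\ge y)\le\exp\{-I_0y^2/(2v_1)+o(I_0)\}.$$
Partition $[-1,1]$ into short intervals, and use $\Psi\le1$ outside it. This gives
$$\mathbb E\Psi\le\exp\Big\{-\frac{I_0}{2(1-v_2+v_1)}+o(I_0)\Big\}.$$
Since $L\sim I_0/2$, the right side is $o(\alpha)$, and (B.2) follows.

*Case 3: $v\to v_\infty>0$ and $I_0\to z^2$ with $0<z<\infty$.* The normal limit of the beta law gives $\alpha\to1-\Phi(z)$, where $\Phi$ is the standard normal distribution function. We may assume $\beta\to\beta_\infty$.

At a nonrandom $t$ with $\bar q=x-y\Delta$, we have $NW\to\infty$ and $0\le q_i\le1$. The central limit theorem for sampling without replacement (Hájek, 1960) gives $s\sqrt{N/W}\Rightarrow N(0,1)$. By (A.1), $zY\Rightarrow N(0,\beta_\infty^2v_\infty/2)$.

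Given the allocation, let $S$ correspond to the vector $\mathbf a$ of Lemma B.4, and put
$$\tilde q_i=q_i(St_*),\qquad X=\Big(\sum\tilde q_i-k\Big)\Big/\sqrt{2NV}.$$
Then $S\ge1$ exactly when $X\ge(N\bar q-k)/\sqrt{2NV}=z(1-Y)+o_p(1)$. By Lemmas B.1 and B.4, the density of $\log S$ has logarithmic derivative $(k-\sum\tilde q_i)/2+O(1)$. Integration by parts yields the Stein identity
$$\mathbb E[Xh(X)]=\mathbb E\Big[h'(X)\frac{\sum\tilde q_i(1-\tilde q_i)}{NV}\Big]+o(1)\,\mathbb E|h(X)|,$$
conditionally on the allocation and uniformly in it.

The sum $\sum q_i(1-q_i)$ is a $1$-Lipschitz function of $\sum q_i$, so the fraction equals $1-v+o(1)(1+|X|)$. The choice $h(X)=X$ bounds $\mathbb EX^2$. The choice $h(X)=e^{\mathrm i\omega X}$ then shows that the conditional characteristic function satisfies $\varphi'(\omega)=-(1-v_\infty)\omega\varphi(\omega)+o(1)$, locally uniformly. Thus $X\Rightarrow N(0,1-v_\infty)$, asymptotically independently of $Y$.

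The limit of $X+zY$ is centered normal with variance $1-v_\infty(1-\beta_\infty^2/2)<1$. Hence $\lim\mathbb E\Psi<1-\Phi(z)=\lim\alpha$. ∎

#### B.2.2 Technical lemmas for Theorem 2.2

For $u\in(\kappa,1)$ put
$$\theta=\frac{u-\kappa}{u(1-\kappa)},\qquad\psi(q)=-\log(1-\theta q),\qquad\tau_u=\psi'(u)=\frac{u-\kappa}{u(1-u)},$$
and let $\mathcal G=\sum\psi(q_i)-N\psi(\bar q)\ge0$.

**Lemma B.4.** *The function $\xi$ increases strictly from $0$ to $1$. We have $\Psi=\Psi(\mathbf a)$ for a vector $\mathbf a$ such that $|\sum_j\lambda a_j/(1+\lambda a_j)-\sum_iq_i(\lambda t_*)|\le2$ for all $\lambda>0$. There is also $x^+\in[x,1)$, with $x^+-x\le(\sqrt r+|\zeta|)^2W/x$, such that for every $u\in(\kappa,1)$,*
$$\Psi\le G\{J(u)+Z_u\},\qquad Z_u=\mathcal G-(N-1)\tau_u(u-\bar q)+\log\{1-\tau_u(x^+-u)\}.$$

*Proof.* Let $\mathbf D$ be the compression of $\mathrm{diag}(\sigma_i^2)$ to $\mathbf 1^\perp$. The Schur complement formulas give
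$$\det(\mathbf I+t\mathbf D)=\frac{1-\bar q}{\prod(1-q_i)},\qquad\{(\mathbf I+t\mathbf D)^{-1}\mathbf e\}_i=(1-q_i)\Big(e_i+\frac\zeta{\sqrt N}\Big).\tag{B.8}$$
Let $\rho_j$ be the eigenvalues of $t\mathbf D(\mathbf I+t\mathbf D)^{-1}$, and let $\omega_j$ be the squared coordinates of $\mathbf e$ in its eigenbasis. By (B.8), $\xi=\sum\omega_j\rho_j$, which proves the first claim.

Now take $t=t_*$. In coordinates of $\mathbf 1^\perp$, the centered data matrix is $\mathbf D^{1/2}\mathbf Z$ with $\mathbf Z$ standard normal. The test rejects exactly when $\mathbf Z^\top\mathbf A\mathbf Z$ is not positive definite, where
$$\mathbf A=t\mathbf D^{1/2}(\mathbf I-\mathbf e\mathbf e^\top/x)\mathbf D^{1/2}.$$
This matrix has $n$ positive eigenvalues $a_j$ and one negative eigenvalue. Since
$$\det(\mathbf I+y\mathbf A)=\det(\mathbf I+yt\mathbf D)\{1-\xi(yt)/x\}$$
vanishes at $y=1$, the negative eigenvalue is $-1$. Hence $\Psi=\Psi(\mathbf a)$. Two applications of eigenvalue interlacing give the bound by $2$.

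With $y=1-\theta$, we have $x-\xi(yt)=\theta\sum\omega_j\rho_j(1-\rho_j)/(1-\theta\rho_j)$. Dividing the determinant identity by $\theta$, and then by its limit as $y\to1$, gives
$$\prod_j\frac{1+ya_j}{1+a_j}=\frac{\det(\mathbf I+yt\mathbf D)}{\det(\mathbf I+t\mathbf D)}\cdot\frac{\sum\omega_j\rho_j(1-\rho_j)/(1-\theta\rho_j)}{\sum\omega_j\rho_j(1-\rho_j)}.$$
The function $(1-q)/(1-\theta q)$ is concave. By Jensen's inequality and (B.8), the first factor is at most $\prod(1-\theta q_i)/(1-\theta\bar q)$. The second is at most $1/(1-\theta x^+)$, where $x^+=\sum\omega_j\rho_j^2/x$. Therefore
$$I(\mathbf a,y)\ge k\log y+\mathcal G+(N-1)\psi(\bar q)-\psi(x^+).$$
Now use $k\log y+n\psi(u)=J(u)$, the convexity bound $\psi(u)-\psi(\bar q)\le\tau_u(u-\bar q)$, and Theorem 2.1.

Finally, $x(x^+-x)$ is the squared distance from $(\mathbf I+t\mathbf D)^{-1}\mathbf e$ to the span of $\mathbf e$ and $\mathbf 1$. By (B.8) it is at most $\sum(q_i-\bar q)^2(e_i+\zeta/\sqrt N)^2\le(\sqrt r+|\zeta|)^2W$. ∎

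**Lemma B.5.** *(i) As $t$ increases, $W/\bar q^2$ is nonincreasing and $W/(1-\bar q)^2$ is nondecreasing.*

*(ii) For nonrandom $t$, bounded $r$ and large $N$, we have $\log\mathbb Ee^{\lambda s}\le C\lambda^2W/N$ for all real $\lambda$. If $\lambda=o(N)$, then $C$ may be replaced by $1/2+o(1)$.*

*Proof.* (i) The derivative of $\log\{\sum q_i^2/(\sum q_i)^2\}$ with respect to $\log t$ is $2(\sum q_i^2/\sum q_i-\sum q_i^3/\sum q_i^2)\le0$. For $1-q_i$ the direction is reversed.

(ii) Let $\phi=n_1/N$, and select indices by independent Bernoulli$(\phi)$ variables $\eta_i$. Form the first sample by randomly adding or deleting indices until $n_1$ remain. This allocation is uniform, and the expected number of changes is $O(\sqrt N)$. By symmetry,
$$\mathbb E\Big[\frac{\eta_i-\phi}{\sqrt{N\phi(1-\phi)}}\,\Big|\,\mathbf e\Big]=c_Ne_i,\qquad c_N=1-O(N^{-1/2}).$$
Jensen's inequality bounds $\mathbb Ee^{\lambda s}$ by
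$$\prod_i\mathbb E\exp\Big\{\frac{\lambda(q_i-\bar q)(\eta_i-\phi)}{c_NN\sqrt{\phi(1-\phi)}}\Big\}.$$
Hoeffding's lemma gives the first bound. A second-order expansion of each factor gives the second. ∎

**Lemma B.6.** *Every admissible sequence has a subsequence along which the following hold.*

*(i) $\liminf n\Delta>2$, $\gamma\to0$, $c\le I_0\le n\tau^2V$ and $I_0/2\le L\le CI_0$. If $I_0\to\infty$, then $L\sim I_0/2$.*

*(ii) $G(I)\le e^{-I/2}$ for all $I$. For $z\ge0$, $G(I_0+z)\le\alpha e^{-z/2}$ and $G(I_0-z)\le\alpha e^{Cz}$.*

*(iii) In case (b), $\tau\to0$, $I_0\sim N\tau\Delta/2$, and $J(\kappa+a\Delta)\sim a^2I_0$ for bounded $a>0$.*

*Proof.* Let $X$ have survival function $\bar F$. We may assume that $k$ is constant or tends to infinity.

For constant $k$, which occurs only in case (a), $nX\Rightarrow\chi_k^2$. Pinelis (2021) proves that $\mathbb P(\chi_k^2>k+d)$ increases with $k$ for each $d\ge0$. Choose $d>2$ with $\mathbb P(\chi_1^2>1+d)>\alpha_0$. Then $n\Delta>d$ eventually.

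For $k\to\infty$, the variable $(X-\kappa)/\sqrt{2\kappa(1-\kappa)/n}$ is asymptotically standard normal, and $J(X)$ is asymptotically its square. Since $\alpha_0<1/2$, we get $n\Delta\to\infty$. In both cases $I_0$ and $G(1)$ stay bounded away from zero.

We have $J'(u)=n(u-\kappa)/\{u(1-u)\}$, and the beta density is proportional to $e^{-J(u)/2}/(u\sqrt{1-u})$. Thus, for $I>0$,
$$G(I)=\int_I^\infty e^{-t/2}m(t)\,dt,\qquad m\{J(u)\}\propto\frac{\sqrt{1-u}}{u-\kappa}.$$
Since $m$ decreases, the first two bounds in (ii) follow, and $I_0\le2L$.

Put $\gamma_u=(u-\kappa)/(1-u)$. The inequalities $1-1/t\le\log t\le t-1$ give
$$(n-k)\Big\{\log(1+\gamma_u)-\frac{\gamma_u}{1+\gamma_u}\Big\}\le J(u)\le\frac{n(u-\kappa)^2}{u(1-u)}.$$
Hence $\gamma_u\to0$ uniformly on $J(u)\le I_0+1$. On this range, with $t=J(u)$,
$$-(\log m)'(t)=\Big(1+\frac{\gamma_u}2\Big)\frac{u(1-u)}{n(u-\kappa)^2}\le\frac2t .$$
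It follows that $\alpha\ge ce^{-I_0/2}m(I_0)$ and, for $0<I\le I_0$,
$$G(I)/\alpha\le1+C(I_0-I)(I_0/I)^2e^{(I_0-I)/2}.$$
Taking $I=1$ when $I_0>1$ gives $L\le I_0/2+C\log(2+I_0)$. When $I_0\le1$, the same bound follows from $\alpha\ge G(1)$. This completes (i). The last display also gives the third bound in (ii) for $z\le I_0/2$. For larger $z$, use $G\le1=\alpha e^L$.

For (iii), we similarly have $I_0\ge k\{\Delta/\kappa-\log(1+\Delta/\kappa)\}$. Thus $\Delta/\kappa\to0$, and $\tau=\Delta/x+\gamma\to0$. Integrating $J'$ gives the remaining statements. ∎

### B.3 Proof of Proposition 2.3

Give scale $1$ to $m\ge k$ randomly chosen observations, and scale $\epsilon$ to the others. As $\epsilon\to0$, the variable $T_b^2/(n+T_b^2)$ converges almost surely. By Fatou's lemma, it suffices to show that its limit exceeds $x$ with probability greater than $\alpha$.

(i) For fixed $m$ and $N\to\infty$, $T_b^2$ converges in law to $S_m^2=(\sum_{i\le m}Z_i)^2/\sum_{i\le m}Z_i^2$, with independent standard normal $Z_i$. The critical value tends to some $a^2\in(0,3)$. The density of $S_m$ is proportional to $(1-t^2/m)^{(m-3)/2}$, and expanding it gives
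$$\mathbb P(|S_m|>a)=\alpha+\frac{a(3-a^2)\Phi'(a)}{2m}+o(1/m).$$
This exceeds $\alpha$ for large $m$, as in the one-sample case (Székely, 2006).

(ii) First let $k\ge N/2$ and take $m=k$. The limit equals $1$ if the $N-k$ small scales lie in one sample. This has probability at least
$$\binom{N/2}{N-k}\Big/\binom N{N-k}\ge(2e)^{-(N-k)}\ge(2e)^{-3(n-k)},$$
which exceeds $\alpha$ for large $C$.

Now let $k<N/2$ and take $m=N/2$. With probability at least $2^{-N}$, the unit scales form the first sample. In that case $T_b^2/n$ has the law of $\chi_k^2/(2\chi^2_{N/2-k})$, with independent numerator and denominator. For $t\le1/2$ and $1/2\le a,b\le N$, we have $\mathbb P\{\mathrm{Beta}(a,b)\le t\}=t^ae^{O(N)}$. Since $n-k\ge N/4$, the hypothesis makes $1-x$ arbitrarily small when $C$ is large. The ratio of the size to $\alpha$ is then at least $(1-x)^{-(N-2)/4}e^{-O(N)}>1$.

(iii) Take $m=k$. The limit is $k/N+\beta s+s^2/(1-k/N)$, where $s$ is computed from the indicators $q_i$ of the unit scales. Center it at $\kappa$ and divide by $\sqrt{2\kappa(1-\kappa)/n}$. The hypergeometric central limit theorem gives the limit $N(0,\beta^2/2)$, whereas the beta law gives $N(0,1)$. Since $\beta^2>2$ and $\alpha<1/2$, the limiting size exceeds $\alpha$. ∎

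### B.4 Proofs of Theorems 3.1 and 3.2

Put $\sigma_i=\|\mathbf x_i-\boldsymbol\mu\|$, and let $\mathbf R$ be the matrix of cosines between the vectors $\mathbf x_i-\boldsymbol\mu$. Given the data, the $kB$ projected coordinates of these vectors form independent centered normal vectors in $\mathbb R^N$, with covariance $\mathrm{diag}(\sigma_i)\mathbf R\,\mathrm{diag}(\sigma_i)$.

If $\|\mathbf R-\mathbf I\|_F\le1/2$, then $-\log\det\mathbf R\le\|\mathbf R-\mathbf I\|_F^2$. By Pinsker's inequality, replacing $\mathbf R$ by $\mathbf I$ changes any conditional probability by at most $2\sqrt{kB}\,\|\mathbf R-\mathbf I\|_F$. This bound is trivial when the norm exceeds $1/2$. Its expectation is at most $2N\sqrt{kB}\,\vartheta$.

After the replacement, each projected sample satisfies Condition 1, and the $p$-values are i.i.d. given the scales. Theorem 3.1 follows from Theorem 2.2 with $B=1$.

For Theorem 3.2, the replacement costs $o(1/u)$. Fix $\epsilon\in(0,1)$ and put $U_b=\cot(\pi p_b)\le1/(\pi p_b)$. If $T_{\rm CRPT}>u$, then either some $U_b$ exceeds $(1-\epsilon)Bu$, or two of them exceed $\epsilon u$. The levels $1/\{\pi(1-\epsilon)Bu\}$ and $1/(\pi\epsilon u)$ give admissible sequences for any choice of scales. The two statements in (B.2) therefore hold uniformly in the scales, and they yield
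$$\mathbb P(T_{\rm CRPT}>u)\le\frac1{\pi(1-\epsilon)u}+o(1/u).$$
Since $\mathbb P(W_C>u)\sim1/(\pi u)$, letting $\epsilon\to0$ completes the proof. ∎
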